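\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\inff}{\underline{\alpha}}
\newcommand{\conv}{{\rm conv}\,}
\newcommand{\thr}{{\rm thr}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\slope}[2]{|\nabla f|_{#1}(#2)}
\newcommand{\Argmin}{{\rm Argmin}(f)}
\newcommand{\wsha}{{\rm wsha}}
\newcommand{\qdsub}{\underline{\partial}}
\newcommand{\qdsup}{\overline{\partial}}
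\newcommand{\suppf}[2]{\varsigma(#1,#2)}
\newcommand{\Dem}{\mathcal{D}^{\vartriangle}}

\begin{document}

\title[Exact dual conditions for parametric weak sharp minimality]
{Exact dual conditions for parametric weak sharp minimality of
nonconvex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
By a theorem of Uderzo, a nondegeneracy condition on the Demyanov
difference of quasidifferentials is sufficient for global weak sharp
minimality in any Banach space. In this paper the nearby minimizer is
required, in addition, to depend continuously on $k$ parameters,
$0\le k\le\infty$, and the best constant valid for all sublevel sets
is computed exactly. For a continuous function on a complete absolute
neighbourhood retract, it is the infimum of a pointwise slope which
measures the connectivity of descent sets. For approximately starshaped
quasidifferentiable functions, it is determined by the
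$(k-1)$-connectedness of the part of the reflected superdifferential
lying far from the subdifferential. Within this class, Uderzo's
condition is thus replaced by a strictly weaker one, which is necessary
and sufficient for a strictly stronger conclusion. Exact formulas are
also given for arbitrary differences of continuous convex functions and
in terms of exhausters. No compactness, Asplund property or continuity
of derivatives is assumed.
\end{abstract}

\maketitle


\section{Introduction and motivations}

Let $(X,d)$ be a metric space and let $f:X\longrightarrow\R$ be the
objective function of the problem
$$
   \min_{x\in X}f(x).   \leqno(\mathcal{P})
$$
It is a standing assumption that $\inff=\inf_Xf$ is finite. One says
that $f$ has {\em global weak sharp minimizers} (see
\cite{BurFer93,Uder13}) if the solution set $\Argmin$ is nonempty and,
for some $\sigma>0$,
\begin{equation}\label{in:wsha}
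   \sigma\,\dist{x}{\Argmin}\le f(x)-\inff,\quad\forall x\in X.
\end{equation}
The supremum of these $\sigma$ is written $\wsha(f)$, with
$\sup\varnothing=0$. Inequality (\ref{in:wsha}) allows one to correct
an approximate solution to an exact one, at a cost proportional to the
residual. It does not say whether a path of approximate solutions, or a
family with more parameters, can be corrected continuously. That
question is the subject of this paper.

Below, a {\em map} is always continuous, $\dim$ is the covering
dimension, $\ball{x}{r}$ is an open ball and $[r]_+=\max\{r,0\}$. The
closed Euclidean unit $j$-ball is $D^j$ and its boundary is $S^{j-1}$,
so that $D^0$ is a point and $S^{-1}=\varnothing$. The letter $k$
stands for an element of $\{0,1,\dots,\infty\}$. A space $A$ is
{\em $(k-1)$-connected} if, for each integer $j$ with $0\le j\le k$,
every map $S^{j-1}\to A$ extends to $D^j$. For $k=0$ this means that
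$A$ is nonempty, and for $k=1$ that it is also path connected.
Inequalities between functions are meant pointwise.

\begin{definition}\label{def:wshak}
The {\em $k$-parameter modulus of weak sharpness} $\wsha_k(f)$ is the
supremum of the numbers $\sigma>0$ with the following property. For
every metrizable space $P$ with $\dim P\le k$ and all maps
$\gamma:P\to X$ and $\alpha:P\to[\inff,+\infty)$, there is a map
$\tilde\gamma:P\to X$ such that
\begin{equation}\label{in:wshak}
   f(\tilde\gamma)\le\alpha\qquad\hbox{and}\qquad
   \sigma\,d(\tilde\gamma,\gamma)\le[f(\gamma)-\alpha]_+ .
\end{equation}
\end{definition}

Note that $\tilde\gamma=\gamma$ wherever $f(\gamma)\le\alpha$. Some
special choices of $P$ show what these moduli measure.

\begin{example}
If $P$ is a point, (\ref{in:wshak}) is a global error bound holding
with one constant for all sublevel sets. The choice $\alpha=\inff$
gives (\ref{in:wsha}). Hence
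$$
   \wsha(f)\ge\wsha_0(f)\ge\wsha_1(f)\ge\dots\ge\wsha_\infty(f).
$$
The first inequality can be strict, since (\ref{in:wsha}) tolerates
local minimizers that are not global.
\end{example}

\begin{example}\label{ex:retr}
If $0<\sigma<\wsha_\infty(f)$, take $P=X$, $\gamma={\rm id}$ and
$\alpha=\inff$. The result is a retraction $R$ of $X$ onto $\Argmin$
with $\sigma d(R(x),x)\le f(x)-\inff$. Thus (\ref{in:wsha}) is realized
by a continuous solution operator.
\end{example}

\begin{example}\label{ex:conn}
Let $X$ be a normed space and $\wsha_k(f)>0$. For $j\le k$, a map
$S^{j-1}\to\Argmin$ has an extension $\gamma:D^j\to X$, and
(\ref{in:wshak}) turns it into an extension with values in $\Argmin$.
So $\Argmin$ is $(k-1)$-connected. By contrast, (\ref{in:wsha}) puts no
restriction on the topology of $\Argmin$, as it holds for the distance
from any nonempty closed set.
\end{example}

The starting point of this work is the main theorem of Uderzo
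\cite[Theorem 4.1]{Uder13}. It states that, if $f$ is lower
semicontinuous (l.s.c.) and quasidifferentiable on a Banach space $\X$,
then $\wsha(f)\ge\tau$ whenever
\begin{equation}\label{in:Uderzo}
   \tau=\inf_{x\notin\Argmin}\dist{\nullv^*}{\Dem f(x)}>0 .
\end{equation}
Here $\Dem f(x)$ is the Demyanov difference of the sets $\qdsub f(x)$
and $-\qdsup f(x)$ given by the quasidifferential.

For the nonparametric problem, weaker conditions are available. Ng and
Zheng \cite{NgZhe01} used directional derivatives, and Dolgopolik
\cite{Dolg20} sharpened the quasidifferential conditions in the related
setting of metric regularity. Az\'e and Corvellec \cite{AzeCor04} showed
that the best error bound constant common to all levels is the infimum
of the strong slope. See \cite{CuoKru22,Han26} for later developments,
including nonlocal characterizations of (\ref{in:wsha}). The slope
criteria hold for every distance function on a Banach space, so they
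cannot yield continuous corrections.

Continuous deformations of sublevel sets are usually obtained from
gradient flows, as in the study \cite{BoCrRe26} of smooth
Polyak--\L ojasiewicz functions, or from the weak slope of
\cite{CoDeMa93,IofSch96,Katr94}. The definition of the weak slope
already asks for a deformation of a whole neighbourhood of each point.
Its standard lower estimate uses the Clarke subdifferential, which for
locally Lipschitz $f$ contains $\Dem f(x)$. Also related are the
continuous right inverses of Ekeland and S\'er\'e \cite{EkeSer24}, and
Tsar'kov's characterization, through connectivity properties, of the
sets admitting continuous near-best approximations \cite{Tsar16}.

The aim here is to compute $\wsha_k(f)$, for every $k$, from data
attached to single points. In the quasidifferentiable case these data
are the sets
\begin{equation}\label{eq:Lambda}
   \Lambda_\sigma(x)=\left\{b\in-\qdsup f(x):\
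   \dist{b}{\qdsub f(x)}>\sigma\right\}.
\end{equation}
The main result, Theorem \ref{thm:main}, says that $\wsha_k(f)\ge\tau$
{\em if and only if} $\Lambda_\sigma(x)$ is $(k-1)$-connected for all
$\sigma\in(0,\tau)$ and $x\notin\Argmin$. Condition (\ref{in:Uderzo})
makes these sets contractible, and is strictly more restrictive than
that. The characterization requires $f$ to be continuous and
approximately starshaped. This is automatic for locally Lipschitz
quasidifferentiable functions on $\R^n$ and for continuous convex
functions on any Banach space. Example \ref{ex:cusp} shows that
starshapedness cannot be omitted from Theorem \ref{thm:main}. It is not
needed in the underlying metric result, Theorem \ref{thm:metric}, nor
in the dual formula for differences of convex functions, Theorem
\ref{thm:dc}.

The paper proceeds from the metric to the dual theory. Section
\ref{Sect:metric} introduces a scale of slopes and proves that they
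determine the moduli. Section \ref{Sect:nonsmooth} relates these slopes
to directional derivatives and quasidifferentials. Section
\ref{Sect:Banach} contains the dual characterizations, with examples
that mark their limits.


\section{Parametric weak sharp minimality in metric spaces}
\label{Sect:metric}

Let $A\subseteq A'$ be subsets of a topological space. A map defined on
$S^{j-1}$ {\em bounds in} $A'$ if it extends to a map $D^j\to A'$. For
finite $k$, the set $A$ is {\em $k$-fillable in} $A'$ if every map
$S^{j-1}\to A$, $0\le j\le k$, bounds in $A'$. For $k=0$ this says only
that $A'\ne\varnothing$.

\begin{definition}\label{def:slope}
Let $(A_\sigma(r))_{\sigma,r>0}$ be a family of subsets of a
topological space, decreasing in $\sigma$ and increasing in $r$. For
finite $k$, its {\em threshold} $\thr_k(A_\sigma(r))$ is the supremum of
the numbers $\tau\ge0$ such that, whenever $0<\sigma<\sigma'<\tau$ and
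$\delta>0$, the set $A_{\sigma'}(r)$ is $k$-fillable in
$A_\sigma(\delta)$ for some $r\in(0,\delta]$. Put
$\thr_\infty=\inf_{k<\infty}\thr_k$. The {\em $k$-slope} of $f$ at $x$ is
the threshold of the family of descent sets:
$$
   \slope{k}{x}=\thr_k(\Delta_\sigma(x,r)),\quad
   \Delta_\sigma(x,r)=\{y\in\ball{x}{r}:\ f(y)+\sigma d(y,x)<f(x)\}.
$$
\end{definition}

The $0$-slope is the usual strong slope. Recall that a metrizable space
is an absolute neighbourhood retract (ANR) if it is a neighbourhood
retract of every metrizable space containing it as a closed subset.
Convex subsets of normed spaces are ANRs, finite products of ANRs are
ANRs, and ANRs are locally contractible \cite{Hu65}.

\begin{theorem}\label{thm:metric}
Let $(X,d)$ be a complete metric ANR and let $f:X\longrightarrow\R$ be
continuous and bounded from below. Then
$$
   \wsha_k(f)=\inf_{x\notin\Argmin}\slope{k}{x},\qquad
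   k=0,1,\dots,\infty .
$$
In particular, $\wsha_\infty(f)=\inf_{k<\infty}\wsha_k(f)$.
\end{theorem}

The case $k=0$ corresponds to the theorem of Az\'e and Corvellec. For
$k\ge1$ the difficulty is that Definition \ref{def:slope} involves no
uniformity. The radius $r$ depends on $x$ in an arbitrary way, and a
filling may come arbitrarily close to the level $f(x)$. The proof
proceeds by induction over skeleta, a scheme familiar from Michael's
finite-dimensional selection theorem \cite{Mich56}. The passage from
local to global triviality recalls the noncharacteristic deformation
lemma of sheaf theory \cite{KasSch90}, which rests on compactness. Here
compactness is replaced by Ekeland's principle, applied to the set of
points at which an obstruction concentrates (Lemma \ref{lem:key}).

The principle is used in the following form \cite{Ekel74}. If $\varphi$
is l.s.c. and bounded from below on a complete metric space $Z$,
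$z_0\in Z$ and $\sigma>0$, then some $z\in Z$ satisfies
$\varphi(z)+\sigma d(z,z_0)\le\varphi(z_0)$ and
$\varphi(y)+\sigma d(y,z)\ge\varphi(z)$ for all $y\in Z$.

Two facts about a metrizable space with $\dim P\le k$ are needed
\cite{Enge78}. Its subspaces have dimension at most $k$, and each of its
open covers has a locally finite open refinement whose nerve has
dimension at most $k$. Polyhedra carry the weak topology. Two maps are
{\em $\mathcal U$-close} if at each point their values lie in a common
member of the cover $\mathcal U$. The next lemma is standard.

\begin{lemma}\label{lem:ANR}
Let $\mathcal U$ be an open cover of an ANR $Y$.

(a) There is an open cover $\mathcal V$ of $Y$ such that any two
$\mathcal V$-close maps into $Y$ are joined by a homotopy, each track of
which lies in a member of $\mathcal U$.

(b) If $P$ is metrizable, $\dim P\le k$ and $\phi:P\to Y$ is a map,
there are a polyhedron $N$ of dimension at most $k$ and maps
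$\pi:P\to N$, $\beta:N\to Y$ such that $\beta\circ\pi$ is
$\mathcal U$-close to $\phi$.
\end{lemma}

\begin{proof}
Embed $Y$ as a closed subset of a normed space and let $\rho$ retract
an open neighbourhood onto $Y$. Let $\mathcal V$ consist of the traces
on $Y$ of the open balls that lie in some $\rho^{-1}(U)$,
$U\in\mathcal U$. Composing linear homotopies with $\rho$ gives (a).

For (b), take an open star refinement $\mathcal V'$ of $\mathcal V$.
Let $\{P_i\}$ be a locally finite open refinement of
$\phi^{-1}(\mathcal V')$, with nerve $N$ of dimension at most $k$, and
let $\pi$ be given by a subordinate partition of unity. Pick
$p_i\in P_i$. For each $p\in P$, the point $\phi(p)$ and all the
$\phi(p_i)$ with $p\in P_i$ lie in one of the above balls. So one can
take for $\beta$ the piecewise affine map $i\mapsto\phi(p_i)$, followed
by $\rho$.
\end{proof}

In Lemmas \ref{lem:subdiv}--\ref{lem:step}, $X$ and $f$ are as in
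Theorem \ref{thm:metric}, $\inff=0$, and $\tau>0$ is a number such that
\begin{equation}\label{in:hyp}
   \slope{k}{x}\ge\tau\quad\hbox{whenever } f(x)>0 .
\end{equation}
Given maps $\gamma:K\to X$ and $e:K\to(0,+\infty)$, a
{\em $(\sigma,e)$-descent} of $\gamma$ is a map $G:K\times[0,1]\to X$
such that $G(\cdot,0)=\gamma$ and, for all $(s,t)$,
\begin{equation}\label{in:descent}
   f(G(s,t))<[f(\gamma(s))-t]_++e(s),\qquad
   \sigma d(G(s,t),\gamma(s))<t+e(s).
\end{equation}
The following statement, vacuous for $j=-1$, will be proved by induction.

\smallskip
\noindent$({\rm D}_j)$\ \ {\em For all $\sigma\in(0,\tau)$ and all
constants $\epsilon>0$, every map of a compact polyhedron of dimension
at most $j$ into $X$ has a $(\sigma,\epsilon)$-descent.}
\smallskip

Fix an integer $j$ with $0\le j\le k$, and numbers
$0<\sigma<\sigma'<\tau$. An {\em $\epsilon$-tube} at
$(z,\mu)\in X\times[0,1]$ is a map $T:S^{j-1}\times[0,1]\to X$ with
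$$
   f(T(s,t))<f(z)-t\mu+\epsilon,\qquad
   \sigma'd(T(s,t),z)<t\mu+\epsilon .
$$
Its {\em end} is $T(\cdot,1)$. Set
$$
   \omega\bigl((z,\mu),(z',\mu')\bigr)
   =\tau d(z,z')+|f(z)-f(z')|+|\mu-\mu'| .
$$
An $\epsilon$-tube at one of these two pairs is then an
$(\epsilon+\omega)$-tube at the other.

\begin{lemma}\label{lem:subdiv}
Assume $({\rm D}_{j-1})$. Let $K$ be a compact polyhedron with
$\dim K\le j$, and let $\phi=(c,\mu):K\to X\times[0,1]$ be a map with
$\mu\le f(c)$. Let $\epsilon'>0$ and numbers $\epsilon_s>0$, $s\in K$,
be given. Then there are a subdivision of $K$ and a
$(\sigma',\epsilon')$-descent $H$ of the restriction of $c$ to its
$(j-1)$-skeleton, such that for each $j$-simplex $Q$ some $q\in K$ has
the following properties:

(a) $\omega(\phi(s),\phi(q))<\epsilon_q/2$ for all $s\in Q$;

(b) $(s,t)\mapsto H(s,t\mu(s))$, $s\in\partial Q$, is an
$\epsilon_q$-tube at $\phi(q)$.
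\end{lemma}

\begin{proof}
Cover $K$ by finitely many sets
$\{s:\omega(\phi(s),\phi(q_i))<\epsilon_{q_i}/2\}$, and subdivide it so
that each simplex lies in one of them. By $({\rm D}_{j-1})$, choose $H$
with error smaller than $\epsilon'$ and than every $\epsilon_{q_i}/2$.
Since $t\mu\le f(c)$, property (b) follows from (a) and
(\ref{in:descent}).
\end{proof}

\begin{lemma}\label{lem:key}
Assume $({\rm D}_{j-1})$. Let $x_0\in X$,
$0\le\mu_0\le\min\{1,f(x_0)\}$, $\eta>0$ and
$$
   W=\{y\in X:\ f(y)<f(x_0)-\mu_0+\eta,\ \
   \sigma d(y,x_0)<\mu_0+\eta\}.
$$
Then, for some $\epsilon>0$, the end of every $\epsilon$-tube at
$(x_0,\mu_0)$ bounds in $W$.
\end{lemma}

\begin{proof}
Put $a=f(x_0)-\mu_0\ge0$, $\mu(y)=[f(y)-a]_+$ and
$$
   F=\{y\in X:\ \mu(y)+\sigma d(y,x_0)\le\mu_0\}.
$$
This set is closed and contains $x_0$. On it, $\mu\le\min\{1,f\}$. Call
$z\in F$ {\em good} if, for some $\epsilon>0$, the end of every
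$\epsilon$-tube at $(z,\mu(z))$ bounds in $W$. By the continuity of
$\omega$ and $\mu$, the set $Z$ of the points of $F$ that are not good
is closed. It suffices to show that $Z$ is empty. If it is not,
Ekeland's principle gives $z\in Z$ such that
\begin{equation}\label{in:EVP}
   \mu(y)+\sigma d(y,z)\ge\mu(z),\quad\forall y\in Z.
\end{equation}
A contradiction will be reached by showing that $z$ is good.

If $\mu(z)=0$, then $z$ belongs to the open set $W$, and
$\epsilon$-tubes at $(z,0)$ lie in $\ball{z}{\epsilon/\sigma'}$. So $z$
is good, by local contractibility.

Let $\mu(z)>0$. Then $f(z)>a\ge0$ and (\ref{in:hyp}) applies at $z$.
Choose $\sigma''\in(\sigma,\sigma')$, then $\delta>0$ with $f>a$ on
$\ball{z}{\delta}$, and then $r\in(0,\delta]$ such that
$\Delta_{\sigma''}(z,r)$ is $j$-fillable in $\Delta_\sigma(z,\delta)$.
Take $t_0\in(0,1)$ with $t_0\mu(z)\le\sigma'r/2$, and set
$$
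   \epsilon=\tfrac12\min\left\{\eta,\
   (1-\sigma''/\sigma')\,t_0\,\mu(z)\right\}.
$$
Let $T$ be any $\epsilon$-tube at $(z,\mu(z))$. If $y=T(s,t)$ with
$t\ge t_0$, then $\mu(y)<(1-t)\mu(z)+\epsilon$, and therefore
\begin{equation}\label{in:tube}
   \mu(y)+\sigma''d(y,z)<\mu(z)-(1-\sigma''/\sigma')\,t\,\mu(z)
   +2\epsilon\le\mu(z).
\end{equation}
Moreover $d(T(s,t_0),z)<r$. As $f-a\le\mu$, with equality at $z$, the
map $T(\cdot,t_0)$ takes values in $\Delta_{\sigma''}(z,r)$. Hence it
bounds in $\Delta_\sigma(z,\delta)$, where $\mu=f-a$. Attach to such a
filling the part of $T$ with $t\ge t_0$. In view of (\ref{in:tube}),
this produces a map $c:D^j\to X$ with
$$
   c|_{S^{j-1}}=T(\cdot,1),\qquad \mu(c)+\sigma d(c,z)<\mu(z).
$$
By the triangle inequality $c(D^j)\subseteq F$, and by (\ref{in:EVP})
$c(D^j)$ misses $Z$. Thus every $c(s)$ is good, say with constant
$\epsilon_s$.

Regard $D^j$ as a simplex and apply Lemma \ref{lem:subdiv} to
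$(c,\mu(c))$, with these $\epsilon_s$ and with $\epsilon'=\eta/2$. The
map $c_1(s)=H(s,\mu(c(s)))$ is defined on the $(j-1)$-skeleton. By
property (b), its restriction to the boundary of each $j$-simplex bounds
in $W$. Consequently $c_1|_{S^{j-1}}$ bounds in $W$. Finally, for
$s\in S^{j-1}$ and $t\in[0,1]$, the point $y=H(s,t\mu(c(s)))$ satisfies
\begin{gather*}
   f(y)<f(T(s,1))+\eta/2<a+\epsilon+\eta/2\le a+\eta,\\
   \sigma d(y,x_0)<\mu(c(s))+\eta/2+\sigma d(c(s),x_0)<\mu_0+\eta .
\end{gather*}
So $T(\cdot,1)$ is homotopic to $c_1|_{S^{j-1}}$ within $W$, and it
bounds in $W$. Hence $z$ is good.
\end{proof}

\begin{lemma}\label{lem:Dj}
Statement $({\rm D}_j)$ holds for every integer $j$ with $0\le j\le k$.
\end{lemma}

\begin{proof}
Assume $({\rm D}_{j-1})$. Let $0<\sigma<\sigma'<\tau$, and let $K$ be a
compact polyhedron with $\dim K\le j$.

{\em Step 1. For all maps $\gamma:K\to X$, $m:K\to[0,1]$ and every
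$\eta>0$, there is a map $\gamma':K\to X$ such that}
\begin{equation}\label{in:onestep}
   f(\gamma')<[f(\gamma)-m]_++\eta,\qquad
   \sigma d(\gamma',\gamma)<m+\eta .
\end{equation}
Put $\mu=\min\{m,f(\gamma)\}$. For each $s\in K$, Lemma \ref{lem:key},
applied to $(\gamma(s),\mu(s))$ and $\eta/2$, gives a set $W_s$ and a
constant $\epsilon_s$, which may be taken smaller than $\eta$. Apply
Lemma \ref{lem:subdiv} to $(\gamma,\mu)$, with $\epsilon'=\eta$. Define
$\gamma'(s)=H(s,\mu(s))$ on the $(j-1)$-skeleton, where
(\ref{in:onestep}) then holds. By (b), $\gamma'$ extends over each
$j$-simplex with values in the corresponding $W_q$. By (a), the
extension satisfies (\ref{in:onestep}).

{\em Step 2.} Let $\gamma:K\to X$ and $\epsilon\in(0,1)$ be given. Cover
$X$ by open sets on which $\sigma d(x,x')+|f(x)-f(x')|<\epsilon/4$, and
let $\mathcal V$ correspond to this cover as in Lemma \ref{lem:ANR}(a).
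Let $\ell(x)$ be the supremum of the $r\le1$ such that $\ball{x}{r}$
lies in a member of $\mathcal V$. The function $\ell$ is positive and
$1$-Lipschitz. Put $\lambda=\min\{\epsilon/4,\sigma\ell/3\}$.

Starting from $\gamma_0=\gamma$ and $\theta_0=0$, let
$\theta_{n+1}=\theta_n+\lambda(\gamma_n)$, and obtain $\gamma_{n+1}$ from
$\gamma_n$ by Step 1, with
$$
   m=\lambda(\gamma_n),\qquad
   \eta=\min\bigl\{2^{-n-3}\epsilon,\ \min_K\lambda(\gamma_n)\bigr\}.
$$
Then $\sigma d(\gamma_{n+1},\gamma_n)<2\lambda(\gamma_n)$. So
$\gamma_n$ and $\gamma_{n+1}$ are $\mathcal V$-close, and Lemma
\ref{lem:ANR}(a) provides a homotopy $L_n$ between them. By induction,
\begin{equation}\label{in:chain}
   f(\gamma_n)\le[f(\gamma)-\theta_n]_++\epsilon/4,\qquad
   \sigma d(\gamma_n,\gamma)\le\theta_n+\epsilon/4 .
\end{equation}
If $(\theta_n(s))_n$ were bounded for some $s$, then $(\gamma_n(s))_n$
would be a Cauchy sequence, and $\lambda$ would vanish at its limit.
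This is impossible. Hence the increasing open sets $\{\theta_n>1\}$
cover $K$, and one of them equals $K$. The formula
$$
   G(s,t)=L_n\left(s,\frac{t-\theta_n(s)}
   {\theta_{n+1}(s)-\theta_n(s)}\right),\qquad
   \theta_n(s)\le t\le\theta_{n+1}(s),
$$
therefore defines a map on $K\times[0,1]$. Since
$0\le t-\theta_n(s)\le\epsilon/4$, it follows from (\ref{in:chain}) and
the choice of the cover that $G$ is a $(\sigma,\epsilon)$-descent of
$\gamma$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\sigma\in(0,\tau)$ and $\kappa\in(0,1)$. Let $P$ be metrizable
with $\dim P\le k$, and let $\gamma:P\to X$ and $m:P\to(0,1]$ be maps
with $m\le f(\gamma)$. Then there is a map $\gamma':P\to X$ such that
$$
   f(\gamma')\le f(\gamma)-(1-\kappa)m,\qquad
   \sigma d(\gamma',\gamma)\le(1+\kappa)m .
$$
\end{lemma}

\begin{proof}
First let $N$ be any polyhedron of dimension at most $k$, and let
$c:N\to X$ and $e:N\to(0,+\infty)$ be maps. A $(\sigma,e)$-descent $G$
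of $c$ can be built by induction over the skeleta, as follows. Identify
a $j$-simplex with $D^j$, and suppose $G$ is already defined on the
compact $j$-dimensional polyhedron
$$
   L=(D^j\times\{0\})\cup(S^{j-1}\times[0,1]).
$$
For some $\epsilon>0$, inequalities (\ref{in:descent}) hold on $L$ with
$e-2\epsilon>0$ in place of $e$. Lemma \ref{lem:Dj} gives a
$(\sigma,\epsilon)$-descent $H$ of $G|_L$. Let
$(q,u):D^j\times[0,1]\to L$ be the radial projection from the point
$(0,M)$, where $M>1$. It is a retraction, with $u(s,t)\le t$ and
$|q(s,t)-s|\le1/(M-1)$. Extend $G$ by $G(s,t)=H((q,u),t-u)$. Then
$$
   f(G(s,t))<[f(c(q))-t]_++e(q)-\epsilon,\qquad
   \sigma d(G(s,t),c(q))<t+e(q)-\epsilon .
$$
For large $M$, the uniform continuity of $c$, $f(c)$ and $e$ on $D^j$
yields (\ref{in:descent}). The function $G$ so constructed is continuous
on the product of each simplex with $[0,1]$, hence on $N\times[0,1]$.

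Now cover the ANR $Y=X\times(0,1]$ by open sets in which any two points
satisfy $\omega((x,t),(x',t'))<\kappa t/4$. Lemma \ref{lem:ANR}(b),
applied to $(\gamma,m)$, gives $\pi:P\to N$ and $\beta=(c,\nu):N\to Y$.
Let $G$ be a $(\sigma,\kappa\nu/4)$-descent of $c$, and put
$\gamma'=G(\pi,m)$. Since $\nu(\pi)\le2m$, the error of the descent is
at most $\kappa m/2$. Replacing $c(\pi)$ by $\gamma$ in
(\ref{in:descent}) adds at most $\kappa m/4$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
One may assume $\inff=0$. Suppose that (\ref{in:hyp}) holds. Let
$0<\sigma<\sigma'<\tau$, and choose $\kappa\in(0,1)$ with
$\sigma(1+\kappa)\le\sigma'(1-\kappa)$. Let $P$, $\gamma_0=\gamma$ and
$\alpha$ be as in Definition \ref{def:wshak}. Given $\gamma_n$, put
$$
   \rho_n=[f(\gamma_n)-\alpha]_+,\qquad m_n=\min\{1,\rho_n\}.
$$
On the open set $\{\rho_n>0\}$, obtain $\gamma_{n+1}$ from Lemma
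\ref{lem:step}, applied to $\sigma'$, $\gamma_n$ and $m_n$. Elsewhere
put $\gamma_{n+1}=\gamma_n$. As
$\sigma'd(\gamma_{n+1},\gamma_n)\le2m_n$, the function $\gamma_{n+1}$ is
continuous on $P$. Moreover,
\begin{equation}\label{in:telescope}
   \sigma d(\gamma_{n+1},\gamma_n)\le(1-\kappa)m_n\le\rho_n-\rho_{n+1}.
\end{equation}
On the open set $\{\rho_0<M\}$, where $M\ge1$, one has
$m_n\ge\rho_n/M$, so $\rho_n\to0$ uniformly there. By
(\ref{in:telescope}) and completeness, $\gamma_n$ converges locally
uniformly to a map $\tilde\gamma$ satisfying (\ref{in:wshak}). This
proves the inequality $\ge$.

Conversely, let $0<\sigma<\sigma'<\wsha_k(f)$, $f(x)>0$ and $\delta>0$.
Put $C=\sigma'/(\sigma'-\sigma)$, and choose $\eta>0$ with
$(1+2C)\eta<f(x)$ and $2C\eta<\sigma'\delta/2$. Take $r'\in(0,\delta/2)$
such that $|f(y)-f(x)|+\sigma d(y,x)<\eta$ on $\ball{x}{r'}$. Then take
$r\le r'$ such that $\ball{x}{r}$ is contractible in $\ball{x}{r'}$.

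Any map $S^{j-1}\to\Delta_\sigma(x,r)$, $j\le k$, has an extension
$\gamma:D^j\to\ball{x}{r'}$. Set
$\psi=f(\gamma)+\sigma d(\gamma,x)-f(x)$, and choose
$\epsilon\in(0,\eta)$ with $\psi\le-\epsilon$ on $S^{j-1}$. The function
$m=C[\psi+\epsilon]_+$ vanishes on $S^{j-1}$ and is at most $2C\eta$. So
$\alpha=f(\gamma)-m$ is positive. Let $\tilde\gamma$ satisfy
(\ref{in:wshak}) with this $\alpha$ and with constant $\sigma'$. Then
$\tilde\gamma=\gamma$ on $S^{j-1}$, $d(\tilde\gamma,x)<\delta$, and
$$
   f(\tilde\gamma)+\sigma d(\tilde\gamma,x)-f(x)
   \le\psi-(1-\sigma/\sigma')m=\psi-[\psi+\epsilon]_+\le-\epsilon .
$$
Thus the given map bounds in $\Delta_\sigma(x,\delta)$. Since the
descent sets decrease with $\sigma$, it follows that
$\slope{k}{x}\ge\wsha_k(f)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:metric} covers constrained problems without
penalization. One takes for $X$ the feasible region, provided it is a
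complete ANR. Every closed convex subset of a Banach space qualifies.
\end{remark}


\section{Some tools from nonsmooth analysis}\label{Sect:nonsmooth}

From now on $\X$ is a real Banach space. Its dual $\X^*$ carries the
norm topology, and $\B^*$ is the closed dual unit ball. The support
function of a weak${}^*$ compact set $A\subseteq\X^*$ is
$\suppf{\cdot}{A}$. If $A$ is also nonempty and convex, separating a
point $b$ from $A+\sigma\B^*$ gives
\begin{equation}\label{eq:separ}
   \dist{b}{A}>\sigma\quad\Longleftrightarrow\quad\exists v\in\X:\
   \suppf{v}{A}+\sigma\|v\|<\langle b,v\rangle .
\end{equation}

\subsection{Approximately starshaped functions and descent cones}

\begin{definition}
A function $f:\X\longrightarrow\R$ is {\em approximately starshaped} at
$x$ if for every $\epsilon>0$ there is $r>0$ such that
\begin{equation}\label{in:star}
   f(x+tu)-f(x)\le t\bigl(f(x+u)-f(x)+\epsilon\|u\|\bigr),
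   \qquad\|u\|<r,\ t\in[0,1].
\end{equation}
\end{definition}

The notion is taken from Penot \cite{Peno11}, whose error term carries
a further factor $1-t$. Convex functions satisfy (\ref{in:star}). So do
functions with $f(x+u)=f(x)+f'(x;u)+o(\|u\|)$, which include all locally
Lipschitz directionally differentiable functions on $\R^n$. Among
continuous functions, the property passes to finite sums, maxima and
minima. It does not force $f'(x;\cdot)$ to approximate $f$ up to
$o(\|u\|)$, as the norm of $\ell^1$ shows.

When $f$ has finite directional derivatives at $x$, its descent cones are
$$
   C_\sigma(x)=\{v\in\X:\ f'(x;v)+\sigma\|v\|<0\},\qquad\sigma>0 .
$$

\begin{proposition}\label{pro:cone}
Let $f$ be continuous on $\X$, and let it be directionally
differentiable and approximately starshaped at $x$. Then
$$
   \slope{k}{x}=\sup\{\tau\ge0:\ C_\sigma(x)\hbox{ is $(k-1)$-connected
   for all }\sigma\in(0,\tau)\}.
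$$
\end{proposition}

\begin{proof}
It is enough to treat finite $k$. Assume $x=\nullv$ and $f(x)=0$, and
drop $x$ from the notation. Two observations are needed.

(a) {\em If $\sigma<\sigma'$ and $r$ is small enough, then
$\Delta_{\sigma'}(r)\subseteq C_\sigma$, and
$t\Delta_{\sigma'}(r)\subseteq\Delta_\sigma(r)$ for $t\in(0,1]$.}
Indeed, for $u\in\Delta_{\sigma'}(r)$, (\ref{in:star}) with
$\epsilon=\sigma'-\sigma$ gives
$f(tu)/t\le f(u)+\epsilon\|u\|<-\sigma\|u\|$.

(b) {\em If $Q\subseteq C_\sigma$ is compact, there is $\sigma'>\sigma$
such that, for each $\delta>0$, $tQ\subseteq\Delta_{\sigma'}(\delta)$
for all small $t>0$.} Indeed, for $v\in Q$ choose
$\sigma<\sigma_v<\sigma_v'$ with $v\in C_{\sigma_v'}$. Let $r_v$
correspond to $(\sigma_v,\sigma_v')$ as in (a), and choose $t_v>0$ with
$t_vv\in\Delta_{\sigma_v'}(r_v)$. This set is open, so (a) gives
$tw\in\Delta_{\sigma_v}(r_v)$ for all $w$ near $v$ and $t\in(0,t_v]$.
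It remains to pass to a finite subcover of $Q$.

Suppose that $C_\sigma$ is $(k-1)$-connected. Let $\sigma'>\sigma$ and
$\delta>0$, and take $r\le\delta$ as in (a). A map
$\phi:S^{j-1}\to\Delta_{\sigma'}(r)$, $j\le k$, bounds in $C_\sigma$.
By (b), $t\phi$ bounds in $\Delta_\sigma(\delta)$ for small $t$. By (a),
$t\phi$ is homotopic to $\phi$ in that set. This proves the inequality
$\ge$.

Conversely, let $0<\sigma<\slope{k}{x}$ and let
$\phi:S^{j-1}\to C_\sigma$ be a map, $j\le k$. Take $\sigma'$ as in (b)
for the image of $\phi$, decreasing it so that
$\sigma<\sigma'<\slope{k}{x}$. Fix $\sigma''\in(\sigma,\sigma')$ and, by
(a), $\delta>0$ with $\Delta_{\sigma''}(\delta)\subseteq C_\sigma$. By
Definition \ref{def:slope}, $t\phi$ bounds in
$\Delta_{\sigma''}(\delta)$ for small $t$. As $C_\sigma$ is a cone,
$\phi$ bounds in $C_\sigma$.
\end{proof}

\subsection{Quasidifferentials and a homotopy duality}

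A function $f$ is {\em quasidifferentiable} (q.d.) at $x$ if it is
directionally differentiable there and
$$
   f'(x;v)=\suppf{v}{\qdsub f(x)}-\suppf{v}{-\qdsup f(x)},
   \quad\forall v\in\X,
$$
for two nonempty convex weak${}^*$ compact sets $\qdsub f(x)$ and
$\qdsup f(x)$; see \cite{DemRub95}. As in \cite{Uder13}, $\Dem f(x)$ is
the Clarke subdifferential of $f'(x;\cdot)$ at $\nullv$.

The link between $C_\sigma(x)$ and the dual set (\ref{eq:Lambda}) is
the following elementary lemma. It is a convex counterpart of Dowker's
duality for relations \cite{Dowk52}, and its proof uses Browder's
selection argument \cite{Brow68}.

\begin{lemma}\label{lem:relation}
Let $E$ and $E'$ be convex subsets of normed spaces. Let
$\mathcal R\subseteq E\times E'$ be relatively open, with convex
sections in each variable. Then each coordinate projection is a homotopy
equivalence of $\mathcal R$ onto its image.
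\end{lemma}

\begin{proof}
The image of $\mathcal R$ in $E$ is covered by the open sets
$\{v:(v,b)\in\mathcal R\}$, $b\in E'$. Let $(\lambda_b)$ be a
subordinate locally finite partition of unity. Then
$s(v)=\sum_b\lambda_b(v)b$ is a map whose graph lies in $\mathcal R$.
The homotopy $(v,b)\mapsto(v,(1-t)b+ts(v))$ deforms $\mathcal R$ onto
this graph. The other projection is treated in the same way.
\end{proof}

\begin{proposition}\label{pro:dual}
Let $f$ be q.d. at $x$ and let $\sigma>0$. Then $\Lambda_\sigma(x)$ and
$C_\sigma(x)$ are homotopy equivalent. If
$\sigma<\dist{\nullv^*}{\Dem f(x)}$, they are nonempty and contractible.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:relation} to
$$
   \mathcal R=\{(v,b)\in\X\times(-\qdsup f(x)):\
   \suppf{v}{\qdsub f(x)}+\sigma\|v\|<\langle b,v\rangle\}.
$$
Its projections are $C_\sigma(x)$ and, by (\ref{eq:separ}),
$\Lambda_\sigma(x)$.

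Write $p=f'(x;\cdot)$. The Clarke derivative $p^\circ(\nullv;\cdot)$ is
the support function of $\Dem f(x)$. Under the last hypothesis,
(\ref{eq:separ}) gives $w$ with $p^\circ(\nullv;w)+\sigma\|w\|<0$. For
any $u,u'\in\X$, the difference $p(u+u')-p(u)$ equals
$(p(su+su')-p(su))/s$ for all $s>0$, so it is at most
$p^\circ(\nullv;u')$. Hence, for $v_t=(1-t)v+tw$ and $t\in[0,1]$,
$$
   p(v_t)+\sigma\|v_t\|\le(1-t)\bigl(p(v)+\sigma\|v\|\bigr)
   +t\bigl(p^\circ(\nullv;w)+\sigma\|w\|\bigr).
$$
Therefore $C_\sigma(x)$ contains $w$ and is starshaped about it.
\end{proof}

In particular, the homotopy type of $\Lambda_\sigma(x)$ does not depend
on the pair chosen to represent the quasidifferential.


\section{Necessary and sufficient conditions in Banach spaces}
\label{Sect:Banach}

\subsection{Exact moduli for q.d. extremum problems}

For a function that is q.d. outside $\Argmin$, let $\tau_k(f)$ be the
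supremum of the numbers $\tau\ge0$ such that
$$
   \Lambda_\sigma(x)\hbox{ is $(k-1)$-connected},\qquad
   \forall\sigma\in(0,\tau),\ \forall x\notin\Argmin .
$$

\begin{theorem}\label{thm:main}
Let $\X$ be a Banach space. Let $f:\X\longrightarrow\R$ be l.s.c.,
bounded from below, and q.d. at each point outside $\Argmin$.

(i) One has
$$
   \wsha(f)\ge\tau_0(f)\ge\tau_1(f)\ge\dots\ge\tau_\infty(f)\ge
   \inf_{x\notin\Argmin}\dist{\nullv^*}{\Dem f(x)}.
$$

(ii) If $f$ is continuous on $\X$, and approximately starshaped at each
point outside $\Argmin$, then
$$
   \wsha_k(f)=\tau_k(f),\qquad k=0,1,\dots,\infty .
$$
\end{theorem}

\begin{proof}
(i) The last inequality follows from Proposition \ref{pro:dual}, and the
middle ones hold by definition. Let $0<\sigma<\tau_0(f)$ and $x\in\X$.
Ekeland's principle gives a minimizer $z$ of $f+\sigma\|\cdot-z\|$ with
$f(z)+\sigma\|z-x\|\le f(x)$. If $z\notin\Argmin$, then $C_\sigma(z)$
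is empty, and hence so is $\Lambda_\sigma(z)$. This contradicts the
choice of $\sigma$. So $z\in\Argmin$, and (\ref{in:wsha}) follows.

(ii) Propositions \ref{pro:cone} and \ref{pro:dual} show that
$\tau_k(f)$ is the infimum of $\slope{k}{x}$ over $x\notin\Argmin$. The
assertion is then Theorem \ref{thm:metric}.
\end{proof}

Part (i) contains \cite[Theorem 4.1]{Uder13}. Its first inequality is
only a dual form of the known directional derivative criterion (compare
\cite{Dolg20,NgZhe01}). The new content is part (ii) for $k\ge1$. It has
the following consequences.

\begin{corollary}\label{cor:main}
Let $f$ be as in Theorem \ref{thm:main}(ii).

(a) If (\ref{in:Uderzo}) holds, or merely $\tau_\infty(f)\ge\tau>0$,
then for each $\sigma\in(0,\tau)$ there is a retraction $R$ of $\X$ onto
$\Argmin$ such that
$$
   \sigma\|R(x)-x\|\le f(x)-\inff,\quad\forall x\in\X .
$$

(b) If $\tau_k(f)>0$, then $\Argmin$ is $(k-1)$-connected.

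(c) If $\tau_1(f)>0$ and $\Argmin$ has an isolated point $\bar x$, then
$\bar x$ is the only minimizer, and
$\tau_0(f)\|x-\bar x\|\le f(x)-\inff$ for all $x\ne\bar x$.
\end{corollary}

\begin{proof}
For (a) and (b), combine Theorem \ref{thm:main} with Examples
\ref{ex:retr} and \ref{ex:conn}. In (c), $\Argmin$ is connected by (b),
so it reduces to $\bar x$, and Theorem \ref{thm:main}(i) applies.
\end{proof}

The next two examples show that each inequality to the right of
$\tau_0(f)$ in Theorem \ref{thm:main}(i) can be strict.

\begin{example}
Let $f(x)=\bigl|\|x\|-1\bigr|$ on a Hilbert space. Away from the origin
and the unit sphere, $f$ is smooth, with gradient of norm $1$. At the
origin one may take $\qdsub f=\{\nullv^*\}$ and $\qdsup f=\B^*$. So
$\Dem f(\nullv)=\B^*$, and (\ref{in:Uderzo}) fails. For $\sigma<1$, the
set $\Lambda_\sigma(\nullv)=\{b:\sigma<\|b\|\le1\}$ is homotopy
equivalent to the unit sphere. In dimension $n$ one therefore gets
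$\wsha_k(f)=1$ for $k<n$, and $\wsha_k(f)=0$ for $k\ge n$. In infinite
dimension, $\wsha_\infty(f)=1$.
\end{example}

\begin{example}
On the Euclidean plane let $f=\max\{\psi,-1\}$, where
$\psi(x,y)=\bigl||x|+y\bigr|+x/2$ is a function usually attributed to
Warga. The linear pieces of $\psi$ have gradients $(3/2,\pm1)$ and
$(-1/2,\pm1)$. At the origin, both $\Dem f$ and the Clarke
subdifferential equal $[-1/2,3/2]\times[-1,1]$. This set contains zero,
so (\ref{in:Uderzo}) and its Clarke counterpart fail.

At every other point outside $\Argmin$, the set $\Dem f$ lies on one of
the lines $b_2=\pm1$, $b_1\pm b_2=1/2$. Its distance from zero is thus
at least $1/\sqrt8$. At the origin,
$$
   C_\sigma=\{(x,y):\ x<0,\ |y-x|+x/2+\sigma\|(x,y)\|<0\}.
$$
This cone is convex, and contains $(-1,-1)$ if $\sigma<1/\sqrt8$. Hence
$\wsha_\infty(f)\ge1/\sqrt8$.
\end{example}

Without starshapedness, Theorem \ref{thm:main}(ii) is false, even for a
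continuous function on the plane that satisfies (\ref{in:Uderzo}).

\begin{example}\label{ex:cusp}
Let $p(y)=y^2/(1+y)$ and $w(c)=\min\{1,4|c-1|-1\}$. Define
$$
   \varphi(x,y)=\begin{cases} y\,w(x/p(y)), & y>0,\\
   y, & y\le0,\end{cases}\qquad f=\max\{\varphi,-1\}.
$$
As $|w|\le1$, $f$ is continuous. Outside the cusp
$\{y>0,\ |x/p(y)-1|<1/2\}$ one has $\varphi=y$. Every ray from the origin
initially avoids the cusp, so $f$ is G\^ateaux differentiable at the
origin, with gradient $(0,1)$. Near any other point, $f$ is built from
smooth functions by finite maxima and minima. So $f$ is q.d. everywhere.

Consider the points of the closed cusp with $y>0$ and $\varphi>-1$. Off
the curves $x=cp(y)$, $c\in\{1/2,1,3/2\}$, the function $f$ is smooth and
$|\partial f/\partial x|=4y/p(y)\ge4$. On such a curve, $\Dem f$ is the
segment joining the gradients of two smooth pieces. Both gradients have
scalar product $w(c)=\pm1$ with the tangent vector $(cp'(y),1)$, whose
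norm is less than $2$. Thus (\ref{in:Uderzo}) holds with $\tau\ge1/2$,
and $\tau_\infty(f)\ge1/2$.

However, $\Argmin$ contains $(0,-1)$ and $(1/2,1)$, and misses the line
$y=0$. It is disconnected, so $\wsha_1(f)=0$ by Example \ref{ex:conn}.
\end{example}

\subsection{Exact moduli for differences of convex functions}

Let $f=g-h$, with $g$ and $h$ continuous and convex on $\X$. For this
class of q.d. functions no starshapedness is needed, provided
subdifferentials are replaced by the approximate ones,
$$
   \partial_\epsilon g(x)=\{b\in\X^*:\
   \langle b,u\rangle-\epsilon\le g(x+u)-g(x),\ \forall u\in\X\}.
$$
Consider the subsets of $\X^*\times\R$ given by
$$
   \Gamma_\sigma(x,r)=\{(b,\epsilon):\ 0\le\epsilon<r,\
   b\in\partial_\epsilon h(x),\
   \dist{b}{\partial_\epsilon g(x)}>\sigma\}.
$$
They record the failure of the inclusions
$\partial_\epsilon h(x)\subseteq\partial_\epsilon g(x)$, which form
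Hiriart-Urruty's global optimality condition \cite{Hiri89}.

\begin{theorem}\label{thm:dc}
Let $g$ and $h$ be continuous convex functions on a Banach space, and
let $f=g-h$ be bounded from below. Then
$$
   \wsha_k(f)=\inf_{x\notin\Argmin}\thr_k(\Gamma_\sigma(x,r)),\qquad
   k=0,1,\dots,\infty .
$$
\end{theorem}

\begin{proof}
By Theorem \ref{thm:metric}, it suffices to show that the families
$\Delta$ and $\Gamma$ have the same thresholds at each $x$. Assume
$x=\nullv$ and $g(x)=h(x)=0$, and drop $x$ from the notation. The set
$E'=\{(b,\epsilon):\epsilon\ge0,\ b\in\partial_\epsilon h(\nullv)\}$ is
convex, and $h(u)$ is the supremum of $\langle b,u\rangle-\epsilon$ over
it. Put
$$
   \mathcal R_\sigma(r)=\{(u,(b,\epsilon))\in\X\times E':\ \|u\|<r,\
   g(u)+\sigma\|u\|<\langle b,u\rangle-\epsilon\}.
$$
Its first projection is $\Delta_\sigma(r)$. Call the second
$\Gamma'_\sigma(r)$. By Lemma \ref{lem:relation}, both projections are
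homotopy equivalences. They commute with inclusions, so $\Delta$ and
$\Gamma'$ have the same thresholds.

The sum rule for approximate subdifferentials \cite{Zali02} gives
$\partial_\epsilon(g+\sigma\|\cdot\|)(\nullv)=
\partial_\epsilon g(\nullv)+\sigma\B^*$, and
$\partial_\epsilon g(\nullv)$ is weak${}^*$ closed. Therefore
\begin{equation}\label{eq:epssep}
   \dist{b}{\partial_\epsilon g(\nullv)}>\sigma\quad
   \Longleftrightarrow\quad\exists u\in\X:\
   g(u)+\sigma\|u\|<\langle b,u\rangle-\epsilon .
\end{equation}
Let $\sigma<\sigma'$ and $\delta>0$. If
$(u,(b,\epsilon))\in\mathcal R_\sigma(r)$, then
$$
   2\epsilon+2g(u)<\langle b,2u\rangle\le h(2u)+\epsilon ,
$$
so $\epsilon<h(2u)-2g(u)$. By continuity and (\ref{eq:epssep}),
$\Gamma'_\sigma(r)\subseteq\Gamma_\sigma(\delta)$ for small $r$.

Next let $r\le(\sigma'-\sigma)\delta/2$ and
$(b,\epsilon)\in\Gamma_{\sigma'}(r)$. Take $u$ as in (\ref{eq:epssep}),
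with $\sigma'$ in place of $\sigma$. If $\|u\|<\delta$, then
$(b,\epsilon)\in\Gamma'_\sigma(\delta)$. Otherwise put
$v=\delta u/(2\|u\|)$. The convexity of $g$ yields
$$
   g(v)+\sigma\|v\|-\langle b,v\rangle<-(\sigma'-\sigma)\delta/2
   <-\epsilon,
$$
with the same conclusion. So
$\Gamma_{\sigma'}(r)\subseteq\Gamma'_\sigma(\delta)$. Inserting
intermediate values between $\sigma$ and $\sigma'$ in Definition
\ref{def:slope}, one sees from these two inclusions that $\Gamma$ and
$\Gamma'$ have the same thresholds.
\end{proof}

\subsection{Exact moduli in terms of exhausters}

In the terminology of \cite{Uder13}, a family $\mathcal E(x)$ of
nonempty convex weak${}^*$ compact sets is a {\em lower exhauster} of
$f'(x;\cdot)$ if
$f'(x;v)=\inf_{E\in\mathcal E(x)}\suppf{v}{E}$ for all $v$. Let
$N_\sigma(x)$ be the simplicial complex whose simplices are the finite
subfamilies $\{E_0,\dots,E_m\}$ of $\mathcal E(x)$ with
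$$
   \dist{\nullv^*}{\conv(E_0\cup\dots\cup E_m)}>\sigma .
$$

\begin{theorem}
Let $f$ be continuous and bounded from below on a Banach space. At each
$x\notin\Argmin$, let $f$ be approximately starshaped and directionally
differentiable, and let $\mathcal E(x)$ be a lower exhauster of
$f'(x;\cdot)$. Then, for $\tau>0$, one has $\wsha_k(f)\ge\tau$ if and
only if $N_\sigma(x)$ is $(k-1)$-connected for all $\sigma\in(0,\tau)$
and $x\notin\Argmin$.
\end{theorem}

\begin{proof}
The cone $C_\sigma(x)$ is the union of the open convex sets
$\{v:\suppf{v}{E}+\sigma\|v\|<0\}$, $E\in\mathcal E(x)$. By
(\ref{eq:separ}), the nerve of this cover is $N_\sigma(x)$. A
paracompact space is homotopy equivalent to the nerve of any open cover
whose nonempty finite intersections are contractible
\cite[Corollary 4G.3]{Hatc02}. Proposition \ref{pro:cone} and Theorem
\ref{thm:metric} complete the proof.
\end{proof}

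For locally Lipschitz functions in this class, the exhauster condition
of \cite[Theorem 4.6]{Uder13} says that each $N_\sigma(x)$ has a vertex.
It is therefore the case $k=0$ of the above characterization. When the
exhausters are finite, the condition for $k=1$ asks only that a finite
graph be connected at each point.


\begin{thebibliography}{99}

\bibitem{AzeCor04} D. Az\'e and J.-N. Corvellec, {\em Characterizations
of error bounds for lower semicontinuous functions on metric spaces},
ESAIM Control Optim. Calc. Var. {\bf 10} (2004), 409--425.

\bibitem{BoCrRe26} N. Boumal, C. Criscitiello and Q. Rebjock,
{\em Smooth, globally Polyak--\L ojasiewicz functions are nonlinear
least-squares}, arXiv:2604.07972 (2026).

\bibitem{Brow68} F.E. Browder, {\em The fixed point theory of
multi-valued mappings in topological vector spaces}, Math. Ann.
{\bf 177} (1968), 283--301.

\bibitem{BurFer93} J.V. Burke and M.C. Ferris, {\em Weak sharp minima in
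mathematical programming}, SIAM J. Control Optim. {\bf 31} (1993),
1340--1359.

\bibitem{CoDeMa93} J.-N. Corvellec, M. Degiovanni and M. Marzocchi,
{\em Deformation properties for continuous functionals and critical
point theory}, Topol. Methods Nonlinear Anal. {\bf 1} (1993), 151--171.

\bibitem{CuoKru22} N.D. Cuong and A.Y. Kruger, {\em Error bounds
revisited}, Optimization {\bf 71} (2022); arXiv:2012.03941.

\bibitem{DemRub95} V.F. Demyanov and A.M. Rubinov, {\em Constructive
Nonsmooth Analysis}, Peter Lang, Frankfurt am Main, 1995.

\bibitem{Dolg20} M.V. Dolgopolik, {\em Metric regularity of
quasidifferentiable mappings and optimality conditions for nonsmooth
mathematical programming problems}, Set-Valued Var. Anal. {\bf 28}
(2020); arXiv:1812.11567.

\bibitem{Dowk52} C.H. Dowker, {\em Homology groups of relations}, Ann.
of Math. {\bf 56} (1952), 84--95.

\bibitem{Ekel74} I. Ekeland, {\em On the variational principle}, J.
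Math. Anal. Appl. {\bf 47} (1974), 324--353.

\bibitem{EkeSer24} I. Ekeland and \'E. S\'er\'e, {\em A local surjection
theorem with continuous inverse in Banach spaces}, Rend. Lincei Mat.
Appl. {\bf 35} (2024), 1--15.

\bibitem{Enge78} R. Engelking, {\em Dimension Theory}, North-Holland,
Amsterdam, 1978.

\bibitem{Han26} Y. Han, {\em Global and local error bounds:
characterizations via directional derivatives and tangent cones},
arXiv:2607.29004 (2026).

\bibitem{Hatc02} A. Hatcher, {\em Algebraic Topology}, Cambridge
University Press, Cambridge, 2002.

\bibitem{Hiri89} J.-B. Hiriart-Urruty, {\em From convex optimization to
nonconvex optimization. Necessary and sufficient conditions for global
optimality}, in: Nonsmooth Optimization and Related Topics, Plenum, New
York, 1989, 219--239.

\bibitem{Hu65} S.-T. Hu, {\em Theory of Retracts}, Wayne State
University Press, Detroit, 1965.

\bibitem{IofSch96} A. Ioffe and E. Schwartzman, {\em Metric critical
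point theory 1. Morse regularity and homotopic stability of a minimum},
J. Math. Pures Appl. {\bf 75} (1996), 125--153.

\bibitem{KasSch90} M. Kashiwara and P. Schapira, {\em Sheaves on
Manifolds}, Springer, Berlin, 1990.

\bibitem{Katr94} G. Katriel, {\em Mountain pass theorems and global
homeomorphism theorems}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire
{\bf 11} (1994), 189--209.

\bibitem{Mich56} E. Michael, {\em Continuous selections II}, Ann. of
Math. {\bf 64} (1956), 562--580.

\bibitem{NgZhe01} K.F. Ng and X.Y. Zheng, {\em Error bounds for lower
semicontinuous functions in normed spaces}, SIAM J. Optim. {\bf 12}
(2001), 1--17.

\bibitem{Peno11} J.-P. Penot, {\em The directional subdifferential of
the difference of two convex functions}, J. Global Optim. {\bf 49}
(2011), 505--519.

\bibitem{Tsar16} I.G. Tsar'kov, {\em Continuous $\varepsilon$-selection},
Sb. Math. {\bf 207} (2016), 267--285.

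\bibitem{Uder13} A. Uderzo, {\em Some dual conditions for global weak
sharp minimality of nonconvex functions}, arXiv preprint, January 2013.

\bibitem{Zali02} C. Z\u alinescu, {\em Convex Analysis in General Vector
Spaces}, World Scientific, River Edge, 2002.

\end{thebibliography}

\end{document}
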